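# Polynomial equivalence of sparse and low-rank mean-square approximations for affine parametric saddle point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare two ways of approximating the solution of an affine parametric saddle point problem in mean square: sparse polynomial expansions, with best $N$-term error $\sigma_N$, and optimal $n$-dimensional reduced spaces, with error $\delta_n$. For independent bounded parameters and uniformly well-posed problems we prove
$$\delta_N\le\sigma_N\le\delta_n+C(n/N)^r\qquad\text{for all } n,N\ge1,$$
in the natural norm of both solution components and with nested downward closed index sets. No decay or localization of the affine terms is assumed. The constants $C$ and $r>0$ depend on these terms only through bounds for the coefficient, the solution and the inverse operator. The result covers the Stokes, mixed diffusion and time-harmonic Maxwell equations on Lipschitz domains (simply connected with connected boundary for Maxwell). It also covers uniformly nonsingular branches of the steady Navier–Stokes equations. For these problems, sparse polynomials converge algebraically if and only if the proper orthogonal decomposition does. The exponent $r$ cannot exceed $1/2$, and every $r<1/2$ is admissible for Stokes flow in a smooth domain when the viscosity varies little enough.

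## 1. Introduction

Models of viscous flow, porous media and electromagnetic waves contain coefficients that are known only statistically. When such a coefficient is written as $\kappa=\kappa_0+\sum_j y_j\kappa_j$ with random amplitudes $y_j$, the solution becomes a function of many, possibly infinitely many, parameters. Statistical analysis then calls for an inexpensive surrogate of this function.

Two families of surrogates are in common use. Sparse polynomial approximations keep a few terms of a fixed polynomial basis in the parameters. Low-rank approximations, such as proper orthogonal decomposition (POD) and reduced bases, only require the surrogate to take values in a space of small dimension. An $N$-term polynomial has rank at most $N$, so the best low-rank approximation is never worse. Bachmayr, Cohen and Dahmen [3] studied how much better it can be. They found model problems where the two are comparable and others where low rank is much more efficient; see also [2]. To our knowledge, no general bound in the converse direction is known.

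The convergence theory for sparse polynomials rests instead on decay of the $\kappa_j$. Cohen, DeVore and Schwab [13] assume $(\|\kappa_j\|_{L^\infty})\in\ell^s$ with $s<1$, and [11] extends their analysis to nonlinear problems. Bachmayr, Cohen and Migliorati [4] assume $\sum_j\rho_j|\kappa_j|\le\kappa_0-\epsilon$ with $(\rho_j^{-1})\in\ell^t$, $t<\infty$. Chen and Ghattas [10] carried both conditions over to saddle point problems. These conditions are only sufficient. The constants in the resulting estimates can grow exponentially with the number of parameters of equal size, which motivates the hybrid format of Bachmayr and Yang [5]. Related work bounds the widths of the solution set by those of the coefficient set [12, 20], and the size of neural networks by the dimension of a reduced basis and the number of parameters [19].

In this work we show that, in mean square, the two families are equivalent up to a polynomial factor. If some $n$-dimensional space achieves the error $\varepsilon$, then a polynomial with about $n(C/\varepsilon)^{1/r}$ terms achieves $2\varepsilon$, whatever the number of parameters. This gives a necessary and sufficient condition for an algebraic rate.

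Sec. 2 states the assumptions: independent bounded parameters, uniform stability, and an $L^q$ property of the function spaces, which we verify for the standard examples. In Secs. 3.1 and 3.2 we prove that the polynomial coefficients are $\ell^s$-summable, with $s<2$, at almost every point of the physical domain. We treat linear problems first and then nonsingular Navier–Stokes branches. Sec. 3.3 contains the main result, Theorem 3.6. It also gives algebraic rates for velocity and pressure when the viscosity has any uniform fractional smoothness in $L^1$. Sec. 3.4 discusses sharpness.

Several tools are borrowed. Perturbing an $L^2$ estimate along an interpolation scale goes back to Meyers [21] and Shneiberg [23]. Duerinckx and Otto [16] use Calderón–Zygmund estimates in mixed norms for random coefficients, with moments in the inner norm, whereas our inner norm measures polynomial coefficients. We also use a change of density in the style of Maurey's factorization theorem, the weighted Stechkin argument of [22], and the nonsingular branches of [8].

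## 2. Affine parametric saddle point problems

### 2.1. An abstract saddle point formulation

Let $D\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain, and let $\mathcal V,\mathcal Q$ be Hilbert spaces of functions on $D$. Given a parameter $y$ and data $f\in\mathcal V'$, $g\in\mathcal Q'$, we seek $z=(u,p)\in\mathcal X:=\mathcal V\times\mathcal Q$ such that
$$
\begin{aligned}
a(u,v;y)+b(v,p)+c(u,u,v)&=f(v)&&\forall v\in\mathcal V,\\
b(u,\psi)&=g(\psi)&&\forall\psi\in\mathcal Q.
\end{aligned}\tag{2.1}
$$
All spaces are complexified, and forms are extended antilinearly in the test function. We suppose that the norm of $\mathcal X$ is given by a linear isometry $E:\mathcal X\to H:=L^2(D;\mathbb C^m)$. We also suppose that the bilinear terms in (2.1) add up to
$$\int_DK(x,y)\,E(u,p)\cdot\overline{E(v,\psi)}\,dx$$
for a matrix field $K$. Three examples are the following.

1. *Stokes and Navier–Stokes flow.* Here $\mathcal V=H_0^1(D)^d$, $\mathcal Q=L_0^2(D)$ and $E(v,\psi)=(\nabla v,\psi)$. The forms are $a=\int 2\kappa\, e(u):e(v)$, with $e$ the symmetric gradient, and $b=-\int\psi\operatorname{div}v$. For Navier–Stokes flow, $c(u,u',v)=-\int(u\otimes u'):\nabla v$. In all other cases $c=0$.
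2. *Mixed diffusion.* Here $\mathcal X=H(\operatorname{div})\times L^2$ or $H_0(\operatorname{div})\times L_0^2$, and $E(v,\psi)=(v,\operatorname{div}v,\psi)$. The forms are $a=\int\kappa\,u\cdot v$ and $b=\int\psi\operatorname{div}v$.
3. *Time-harmonic Maxwell system.* Here $d=3$, and $D$ is simply connected with connected boundary. We take $\mathcal X=H_0(\operatorname{curl})\times H_0^1$ and $E(v,\psi)=(v,\operatorname{curl}v,\nabla\psi)$. The forms are $a=\int\kappa\operatorname{curl}u\cdot\operatorname{curl}v-\omega^2\epsilon\,u\cdot v$ and $b=\int\nabla\psi\cdot v$.

We identify $\mathcal X$ with its image in $H$, write $\|\cdot\|$ for the norm of $H$, and let $P$ be the orthogonal projection onto $\mathcal X$. Then (2.1) reads
$$PK(y)z+\mathcal N(z,z)=F,\tag{2.2}$$
where $F\in\mathcal X$ represents $(f,g)$. For Navier–Stokes flow $\mathcal N(z,z')=-P(u\otimes u',0)$, and otherwise $\mathcal N=0$.

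**Assumption 1.** There are $q>2$ and $C_P\ge1$ such that $\|PG\|_{L^q}\le C_P\|G\|_{L^q}$ for all $G\in L^q(D;\mathbb C^m)$.

This assumption concerns the spaces only and does not involve the coefficient.

**Lemma 2.1.** *Assumption 1 holds in the three examples, with some $q\in(2,3]$.*

*Proof.* By [17], for $q>2$ close enough to $2$, the solution $\phi\in H_0^1$ (or $H^1$) of
$$(\nabla\phi,\nabla\psi)+(\phi,\psi)=(G,\nabla\psi)+(G_0,\psi)\qquad\forall\psi\in H_0^1\ (\text{or }H^1)$$
satisfies $\|\phi\|_{W^{1,q}}\le C\|(G,G_0)\|_{L^q}$. We take $q\le3$. The projections onto $\{(\nabla\phi,\phi)\}$ are therefore $L^q$-bounded. So are the projections $P_0$ onto $\nabla H_0^1$ and $P_1$ onto $\nabla H^1$, as one sees by taking $G_0=\phi$ and using $H^1\subset L^q$. The projection onto $L_0^2$ is clearly bounded. This settles Example 1.

The set $\{(v,\operatorname{div}v)\}$, with $v\in H(\operatorname{div})$ or $H_0(\operatorname{div})$, is the orthogonal complement of $\{(\nabla\phi,\phi)\}$, with $\phi\in H_0^1$ or $H^1$ respectively. This settles Example 2.

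In Example 3, let $(v,\operatorname{curl}v)$ be the projection of $(G,G')$ and put $w=\operatorname{curl}v-G'$. The variational equation gives $\operatorname{curl}w=G-v$ and $P_0v=P_0G$. Also $P_1w=-P_1G'$, since $P_1\operatorname{curl}v=0$. The fields $v-P_0G$ and $w+P_1G'$ are thus divergence free, with curl in $L^2$. The first has zero tangential trace and the second has zero normal trace. By [14], both lie in $H^{1/2}\subset L^3$, with norms at most $C\|(G,G')\|$. The $L^q$ bound follows. ∎

### 2.2. Affine parametrization

Let $U=[-1,1]^{\mathbb N}$ carry a product $\mu=\bigotimes_j\mu_j$ of arbitrary probability measures on $[-1,1]$.

**Assumption 2.** We have $K(x,y)=K_0(x)+\sum_{j\ge1}y_jK_j(x)$, where $\sum_{j\ge0}|K_j(x)|\le\Gamma$ for almost every $x$. Here $|\cdot|$ is the spectral norm.

For a scalar coefficient $\kappa=\kappa_0+\sum_j y_j\kappa_j$, this says only that $\kappa$ is bounded on $D\times U$.

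**Assumption 3.** There are constants $M,Z>0$ and solutions $z(y)$ of (2.2), $y\in U$, with $\|z(y)\|\le Z$, such that
$$L(y):=PK(y)+\mathcal N(z(y),\cdot)+\mathcal N(\cdot,z(y))$$
is invertible on $\mathcal X$ with $\|L(y)^{-1}\|\le M$. Moreover, $\lambda\mapsto z(\lambda y)$ is continuous on $[0,1]$ for each $y$.

**Remark 2.2.** For linear problems Assumption 3 is uniform well-posedness. Continuity is then automatic, and we always take $Z=M\|F\|$. The assumption follows from uniform Brezzi conditions [7], as used in [10], but coercivity is not required. Maxwell's equations are covered at any frequency that stays uniformly away from resonance.

For Navier–Stokes flow with uniformly positive viscosity, the assumption holds for small data by the contraction principle. At any Reynolds number, it holds near a nonsingular solution for $y=0$ when $\sum_{j\ge1}|K_j|$ is small, by the implicit function theorem.

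## 3. Sparse polynomial approximations

Let $\mathcal F$ be the set of finitely supported multi-indices, and let $(\Psi_\nu)_{\nu\in\mathcal F}$ be the tensorized orthonormal polynomials of $\mu$. If $\mu_j$ has only $k$ support points, we restrict to $\nu_j<k$. A set $\Lambda\subset\mathcal F$ is *downward closed* if $\nu\in\Lambda$ and $\nu'\le\nu$ imply $\nu'\in\Lambda$. We write
$$z=\sum_{\nu\in\mathcal F} z_\nu\Psi_\nu,\qquad S_\Lambda z=\sum_{\nu\in\Lambda}z_\nu\Psi_\nu,$$
and denote the norm of $L^2_\mu(U;H)$ by $\|\cdot\|_0$. The two errors to be compared are
$$\sigma_N=\inf_{\#\Lambda\le N}\|z-S_\Lambda z\|_0,\qquad 
\delta_n=\min_{W\subset\mathcal X,\ \dim W\le n}\Big(\int_U\operatorname{dist}(z(y),W)^2\,d\mu\Big)^{1/2}.$$
The minimum is attained by the POD space. It is at most the Kolmogorov width of $z(U)$, and at most the error of any finite element space of dimension $n$.

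### 3.1. Pointwise $\ell^s$-summability for linear problems

For $|\tau|\le1/2$ define $s$ by $1/s=1/2+\tau$. For a scalar or vector function $h=\sum h_\nu\Psi_\nu$, put
$$\|h\|_{Y_\tau}=\big\|(2^{\tau|\nu|}|h_\nu|)_{\nu\in\mathcal F}\big\|_{\ell^s}.$$
For $|\tau|<1/2$ let $X_\tau$ be the space $L^2(D;Y_\tau)$ of $\mathbb C^m$-valued functions, with norm
$$\|G\|_\tau=\Big(\int_D\Big(\sum_\nu\big(2^{\tau|\nu|}|G_\nu(x)|\big)^s\Big)^{2/s}dx\Big)^{1/2}.$$
Then $X_0=L^2_\mu(U;H)$. For $\tau\ge0$ we have dense embeddings $X_\tau\subset X_0\subset X_{-\tau}$ of norm one, and $X_{-\tau}$ is the dual of $X_\tau$. Both $(Y_\tau)$ and $(X_\tau)$ are complex interpolation scales, with equality of norms [6, Ch. 5].

For $\tau\ge0$ and a bounded operator $T$ on $X_0$, let $|||T|||_\tau$ be the larger of its norms on $X_\tau$ and $X_{-\tau}$. This norm is submultiplicative, and $|||T^*|||_\tau=|||T|||_\tau$ by duality. Interpolation gives
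$$|||T|||_0\le|||T|||_\tau,\qquad |||T|||_{\eta\tau}\le|||T|||_0^{1-\eta}\,|||T|||_\tau^{\eta}\quad(0\le\eta\le1).\tag{3.1}$$
In particular, $|||T|||_\tau$ is nondecreasing in $\tau$. A family $T(y)$ of operators on $H$ acts on $X_0$ pointwise in $y$. Operators on $\mathcal X$ are extended to $H$ by composing with $P$.

**Lemma 3.1.** *Let $\tau_0=\frac14-\frac1{2q}$. Under Assumption 1, $|||P|||_{\tau_0}\le C_1$, where $C_1\ge1$ depends only on $q$ and $C_P$. Under Assumption 2, $|||K|||_\tau\le2\Gamma$ for all $0\le\tau<1/2$.*

*Proof.* Since $P$ is self-adjoint, it is bounded on $L^{q'}$. By Fubini's theorem it is bounded on $L^{q'}(D;\ell^{q'})$. By the Marcinkiewicz–Zygmund theorem it is bounded on $L^q(D;\ell^2)$. The complex interpolation midpoint of these two spaces is $L^2(D;\ell^s)$ with $1/s=1/2+\tau_0$. Since $P$ commutes with the weights $2^{\tau_0|\nu|}$ and is self-adjoint, the first claim follows.

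The three-term recurrence reads
$$y_j\Psi_\nu=\alpha_+\Psi_{\nu+e_j}+\alpha_0\Psi_\nu+\alpha_-\Psi_{\nu-e_j},\qquad \alpha_+^2+\alpha_0^2+\alpha_-^2\le1.$$
By the Cauchy–Schwarz inequality, multiplication by $y_j$ has norm at most $(2+1+\frac12)^{1/2}<2$ on $Y_{1/2}$. Its norm on $Y_0$ is at most $1$, so its norm on $Y_\tau$ is at most $2$. For almost every $x$, multiplication by $K(x,\cdot)$ therefore has norm at most $2\sum_j|K_j(x)|\le2\Gamma$ on $Y_\tau$. We integrate over $x$ and argue in the same way for $K^*$. ∎

**Lemma 3.2.** *Suppose Assumption 1 holds. Let $L(y)$ be invertible on $\mathcal X$ with $\|L(y)^{-1}\|\le M$, and let $|||L|||_\tau\le A$ for some $\tau\in(0,\tau_0]$. Then $|||L^{-1}|||_{\eta\tau}\le2M$ for some $\eta\in(0,1]$ depending only on $A$, $M$ and $C_1$.*

*Proof.* We may assume $AM\ge2$. Put $R=P-A^{-2}LL^*$. On $\mathcal X$ we have $M^{-2}\le L(y)L(y)^*\le A^2$ for almost every $y$. Hence $|||R|||_0\le\rho:=1-(AM)^{-2}$, and
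$$L^{-1}=A^{-2}L^*\sum_{k\ge0}R^k.\tag{3.2}$$
Also $|||R|||_\tau\le C_1+1$. Choose $\eta_1\in(0,1)$ so that $\rho_1:=\rho^{1-\eta_1}(C_1+1)^{\eta_1}<1$. By (3.1), $|||R|||_{\eta_1\tau}\le\rho_1$, and so $|||L^{-1}|||_{\eta_1\tau}\le A^{-1}(1-\rho_1)^{-1}$. A second application of (3.1), with $|||L^{-1}|||_0\le M$, finishes the proof. ∎

For a linear problem, Lemma 3.1 gives $|||L|||_{\tau_0}\le2C_1^2\Gamma$. Since $F$ does not depend on $y$, Lemma 3.2 with $r=\eta\tau_0$ yields
$$\|z\|_r=\|L^{-1}F\|_r\le2M\|F\|=2Z.\tag{3.3}$$

### 3.2. Pointwise $\ell^s$-summability for Navier–Stokes flow

For $s>1$ the space $Y_\tau$ need not be closed under products, so we work with its multipliers. For $z\in L^\infty_\mu(U;\mathcal X)$ and $\tau\ge0$, let $\|z\|_{\mathcal M_\tau}$ be the least $B$ such that
$$\|hz\|_{\pm\tau}\le B\|h\|_{Y_{\pm\tau}}$$
for all scalar polynomials $h$ and both signs. We record four properties.

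- $\|z\|_{\mathcal M_0}=\operatorname{ess\,sup}_y\|z(y)\|$, and the inequalities (3.1) hold for these norms, again by interpolation. With Fatou's lemma, this shows that $\mathcal M_\tau$ is a Banach space.
- $\|z\|_\tau\le\|z\|_{\mathcal M_\tau}$, by taking $h=1$.
- $\|z\|_{\mathcal M_\tau}=\|z\|$ if $z$ does not depend on $y$.
- $\|Tz\|_{\mathcal M_\tau}\le|||T|||_\tau\|z\|_{\mathcal M_\tau}$ for a family $T(y)$ with range in $\mathcal X$, since $hTz=T(hz)$.

**Lemma 3.3.** *In Example 1 there is $C_2$, depending only on $D$ and $C_1$, such that for $0\le\tau\le\tau_0$,*
$$|||\mathcal N(z,\cdot)|||_\tau,\ |||\mathcal N(\cdot,z)|||_\tau\le C_2\|z\|_{\mathcal M_\tau}.$$
*In particular, $\|\mathcal N(z,z')\|_{\mathcal M_\tau}\le C_2\|z\|_{\mathcal M_\tau}\|z'\|_{\mathcal M_\tau}$.*

*Proof.* Let $Y=Y_{\pm\tau}$ and $B=\|z\|_{\mathcal M_\tau}$, and let $u$ be a scalar component of the velocity of $z$. Write $\|\cdot\|_{2,Y}$ for the norm of $L^2(dx;Y)$. By Lemma 3.1 and density, it suffices to prove
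$$\|uw\|_{2,Y}\le CB\|\nabla w\|_{2,Y}\tag{3.4}$$
for polynomials $w$ in $y$ with coefficients in $H_0^1(D)$.

Extend $u$ and $w$ by zero to a cube containing $D$. Let $\mathbb E_k$ denote averaging over its $2^{kd}$ dyadic subcubes of level $k$, and put $\Delta_0=\mathbb E_0$ and $\Delta_k=\mathbb E_k-\mathbb E_{k-1}$. Poincaré's inequality holds for functions with values in any Banach space, with the same constant. Applying it to $w$ and to $hu$ gives
$$\|\Delta_kw\|_{2,Y}\le C2^{-k}\|\nabla w\|_{2,Y},\qquad \|h\,\Delta_lu\|_{2,Y}\le C2^{-l}B\|h\|_Y.\tag{3.5}$$

Suppose $l\le k$. Since $\Delta_lu$ is constant in $x$ on cubes of level $l$, the second bound in (3.5) gives
$$\|h\,\Delta_lu(x)\|_Y\le C2^{ld/2-l}B\|h\|_Y\quad\text{for every }x.$$
We use this with $h=\Delta_kw(x)$ and integrate.

Suppose $k<l$, and let $h_Q$ be the value of $\Delta_kw$ on a cube $Q$ of level $k$. Then
$$\|\Delta_lu\,\Delta_kw\|_{2,Y}^2\le\sum_Q\|h_Q\,\Delta_lu\|_{2,Y}^2\le C4^{-l}B^2\sum_Q\|h_Q\|_Y^2\le C4^{-l}B^2\,2^{kd}\|\Delta_kw\|_{2,Y}^2.$$

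In both cases,
$$\|\Delta_lu\,\Delta_kw\|_{2,Y}\le C\,2^{\frac d2\min(k,l)-k-l}B\|\nabla w\|_{2,Y}.$$
The right side is summable over $k,l\ge0$ because $d<4$. Finally, $\mathbb E_ku\,\mathbb E_kw\to uw$ in $L^2(D\times U)$, because $H^1\subset L^4$. Fatou's lemma gives (3.4). ∎

**Theorem 3.4.** *Under Assumptions 1–3 there is $r\in(0,1/2)$ such that $\|z\|_r\le2Z$. For linear problems, $r$ depends only on $q,C_P,\Gamma,M$. For Navier–Stokes flow it depends also on $D$ and $Z$.*

*Proof.* The linear case is (3.3). For Navier–Stokes flow we continue the solution along $z_\lambda(y):=z(\lambda y)$.

Put $K'(y)=K(y)-K_0$ and $\Gamma_1=2C_1\Gamma$, so that $|||PK'|||_{\tau_0}\le\Gamma_1$. Let $\varrho=\min\{Z,(16MC_2)^{-1}\}$. Choose an integer $k$ such that $\vartheta=1/k$ satisfies
$$2M\vartheta\,\Gamma_1(2Z+\varrho)\le\varrho/4.$$
We show by induction that for $\lambda=i\vartheta$, $0\le i\le k$, there is $\tau_i\in(0,\tau_0]$ with $\|z_\lambda\|_{\mathcal M_{\tau_i}}\le2Z$. This holds for $i=0$, because $z(0)$ does not depend on $y$.

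Assume it for some $i<k$, and put $L_\lambda(y)=L(\lambda y)$. Lemmas 3.1 and 3.3 give $|||L_\lambda|||_{\tau_i}\le2C_1^2\Gamma+4C_2Z$. By Lemma 3.2, $|||L_\lambda^{-1}|||_\tau\le2M$ for $\tau=\eta\tau_i$, with $\eta$ independent of $i$. For $0\le t\le\vartheta$, subtracting two copies of (2.2) shows that $w_t=z_{\lambda+t}-z_\lambda$ is a fixed point of
$$\Phi_t(w)=-L_\lambda^{-1}\big(t\,PK'(z_\lambda+w)+\mathcal N(w,w)\big).$$
On the closed ball of radius $\varrho$ in $\mathcal M_\tau$ we have
$$\|\Phi_t(w)\|_{\mathcal M_\tau}\le\varrho/4+2MC_2\varrho^2\le\varrho/2,\qquad \operatorname{Lip}\Phi_t\le2M\vartheta\Gamma_1+4MC_2\varrho\le1/2.$$
Hence $\Phi_\vartheta$ has a fixed point $w$ in this ball.

It remains to identify $w$ with $w_\vartheta$. The same two estimates hold in $\mathcal X$ for each fixed $y$. Thus $\Phi_t$ has exactly one fixed point in $\mathcal X$ of norm at most $\varrho$, and its norm is at most $\varrho/2$. The path $t\mapsto w_t(y)$ is continuous and starts at $0$, so it never leaves the ball of radius $\varrho/2$. Since $\|w(y)\|\le\varrho$ almost everywhere, $w=w_\vartheta$ almost everywhere.

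It follows that $z_{\lambda+\vartheta}$ is measurable and $\|z_{\lambda+\vartheta}\|_{\mathcal M_\tau}\le3Z$. Interpolating with $\|z_{\lambda+\vartheta}\|_{\mathcal M_0}\le Z$ gives the bound $\sqrt3Z\le2Z$ for $\tau_{i+1}=\tau/2$. The theorem follows with $r=(\eta/2)^k\tau_0$. ∎

### 3.3. Dimension-independent convergence

The next lemma turns pointwise summability into sparsity within any finite-dimensional subspace. The loss depends only on the dimension.

**Lemma 3.5.** *Let $0<r<1/2$ and $z\in X_r$, and let $\Pi$ be an orthogonal projection in $H$ of rank at most $n$. For each $N\ge1$ there is a downward closed set $\Lambda$ with $\#\Lambda\le N$ and*
$$\Big(\sum_{\nu\notin\Lambda}\|\Pi z_\nu\|^2\Big)^{1/2}\le\|z\|_r\,(n/N)^r.$$

*Proof.* Let $1/s=1/2+r$. For an orthonormal basis $(\phi_i)$ of the range of $\Pi$, put $w(x)=\sum_i|\phi_i(x)|^2$, so that $\int_Dw\le n$. Every unit vector $\phi$ in the range satisfies $|\phi|^2\le w$. Since $(1-2r)s'=2$, Hölder's inequality gives
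$$|(G,\phi)|\le\int_D|G|\,w^r|\phi|^{1-2r}\,dx\le\|w^rG\|_{L^s}.$$
Hence $\|\Pi G\|\le\|w^rG\|_{L^s}$. Put $c_\nu=\|\Pi z_\nu\|$. Since $rs+s/2=1$, a second use of Hölder's inequality gives
$$B^s:=\sum_\nu\big(2^{r|\nu|}c_\nu\big)^s\le\int_Dw^{rs}\sum_\nu\big(2^{r|\nu|}|z_\nu(x)|\big)^s\,dx\le\big(n^r\|z\|_r\big)^s.$$

We may assume $B>0$. With $\tilde c_\nu=2^{-|\nu|/2}c_\nu$ we have $B^s=\sum_\nu2^{|\nu|}\tilde c_\nu^{\,s}$. Let $t=BN^{-1/s}$ and $\Lambda'=\{\nu:\tilde c_\nu>t\}$. Then
$$\sum_{\nu\in\Lambda'}2^{|\nu|}\le N,\qquad\sum_{\nu\notin\Lambda'}c_\nu^2\le t^{2-s}B^s=B^2N^{-2r}.$$
There are $\prod_j(1+\nu_j)\le2^{|\nu|}$ indices below $\nu$. So the smallest downward closed set $\Lambda$ containing $\Lambda'$ has at most $N$ elements. ∎

**Theorem 3.6.** *Let Assumptions 1–3 hold, and let $r$ be as in Theorem 3.4. There are nested downward closed sets $\Lambda_N$ with $\#\Lambda_N\le N$ such that, for all $n,N\ge1$,*
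$$\delta_N\le\sigma_N\le\|z-S_{\Lambda_N}z\|_0\le\delta_n+4Z\,(n/N)^r.\tag{3.6}$$

*Proof.* The first inequality holds because $S_\Lambda z$ takes values in the span of $\#\Lambda$ vectors. The second holds by definition.

Let $\Pi$ project onto an optimal space for $\delta_n$. For every $\Lambda$, Parseval's identity gives
$$\|z-S_\Lambda z\|_0^2\le\delta_n^2+\sum_{\nu\notin\Lambda}\|\Pi z_\nu\|^2.$$
By Theorem 3.4 and Lemma 3.5, there is a downward closed set $\Lambda(n,N)$ with at most $N$ elements and error at most $\delta_n+2Z(n/N)^r$.

For $i\ge0$ let $n_i$ minimize $\delta_n+2Z(n2^{-i})^r$ over $n\ge1$. Put $\Lambda_1=\{0\}$, and for $2^{k+1}\le N<2^{k+2}$ put
$$\Lambda_N=\{0\}\cup\bigcup_{i\le k}\Lambda(n_i,2^i).$$
These sets are nested and downward closed, and $\#\Lambda_N\le N$. For $N\ge2$ and any $n$, the error is at most $\delta_n+2Z(4n/N)^r$, and $4^r\le2$. For $N=1$ the error is at most $\|z\|_0\le2Z$. ∎

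**Corollary 3.7.** *Under Assumptions 1–3 the following hold.*

*(i) If $\delta_n\le\varepsilon$, then $\|z-S_{\Lambda_N}z\|_0\le2\varepsilon$ for all $N\ge n(4Z/\varepsilon)^{1/r}$.*

*(ii) If $\delta_n=O(n^{-\alpha})$ with $\alpha>0$, then*
$$\|z-S_{\Lambda_N}z\|_0=O(N^{-\beta}),\qquad\frac1\beta=\frac1\alpha+\frac1r.$$
*In particular, $\sigma_N$ decays at some algebraic rate if and only if $\delta_n$ does.*

*(iii) For every $\mathcal J\in\mathcal X'$ and $N\ge1$, the output $\mathcal J(z)$ has a polynomial approximation on a downward closed set of at most $N$ indices, with $L^2_\mu$ error at most $2Z\|\mathcal J\|N^{-r}$.*

*Proof.* Part (i) is (3.6). For (ii), take $n=\lceil N^{r/(\alpha+r)}\rceil$. For (iii), apply Lemma 3.5 with $n=1$, projecting onto the Riesz representative of $\mathcal J$. ∎

The parametric question is thus reduced to spatial approximability, and very little smoothness suffices for that.

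**Theorem 3.8.** *Consider Example 1 under Assumptions 2 and 3, with $f\in L^2(D)^d$, $g=0$ and $0<\kappa_{\min}\le\kappa\le\kappa_{\max}$. Suppose that for some $\gamma\in(0,1)$,*
$$\sup_{y\in U}\int_D\int_D\frac{|\kappa(x,y)-\kappa(x',y)|}{|x-x'|^{d+\gamma}}\,dx\,dx'\le B.$$
*Then $\|z-S_{\Lambda_N}z\|_0\le C(1+B)N^{-\beta}$. Here $C$ and $\beta>0$ depend only on $D,\gamma,\kappa_{\min},\kappa_{\max},\|f\|_{L^2},M,Z$.*

*Proof.* Take $q\le3$ from Lemma 2.1, define $q_*$ by $1/q_*+2/q=1$, and fix $0<t<\gamma/(2q_*)$. With the Slobodeckij seminorm $[\cdot]_t$ of $H^t(D)$, put
$$\|G\|_*=\|G\|_{L^q}+(1+B)^{-1}[G]_t.$$
All constants below are independent of $B$ and $y$.

For $0<t<1/2$, the Dirichlet problem $-\Delta\phi=\operatorname{div}G$ maps $G\in H^t$ boundedly to $\phi\in H^{1+t}$ [18]. Together with Lemma 2.1, this shows that $P$ is bounded in $\|\cdot\|_*$. Next, Hölder's inequality with exponents $q_*$ and $q/2$, and the bound on $\kappa$, give
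$$\iint\frac{|\kappa(x)-\kappa(x')|^2|G(x)|^2}{|x-x'|^{d+2t}}
\le CB^{1/q_*}\Big(\iint\frac{|G(x)|^q}{|x-x'|^{d-(\gamma/q_*-2t)q/2}}\Big)^{2/q}\le CB^{1/q_*}\|G\|_{L^q}^2.$$
Hence multiplication by $K(y)$ and by $K(y)^*$ is bounded in $\|\cdot\|_*$.

Write $f=-\operatorname{div}G_0$ with $G_0\in H^1$. The solution solves the Stokes problem
$$PK(y)z=P(G_0+u\otimes u,0),$$
where $u\otimes u$ is omitted for Stokes flow. Since $u\otimes u\in W^{1,3/2}\subset H^{1/2}\cap L^3$, the right side is bounded in $\|\cdot\|_*$. The Stokes operator is uniformly invertible, so the series (3.2) for this operator, at fixed $y$, gives
$$z(y)=\sum_{k\ge0}G_k',\qquad\|G_k'\|\le C\rho^k,\qquad\|G_k'\|_*\le C^{k+1},\qquad\rho<1.$$
We apply $\|G\|_{H^{\eta t}}\le C\|G\|^{1-\eta}\|G\|_{H^t}^\eta$ with $\eta$ so small that $\rho^{1-\eta}C^\eta<1$. Summing over $k$ yields $\|z(y)\|_{H^{\eta t}}\le C(1+B)$.

Approximation by piecewise constants, followed by $P$, now gives $\delta_n\le C(1+B)n^{-\eta t/d}$. Theorem 3.6 completes the proof. ∎

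**Remark 3.9.** Let $\kappa=1+\theta\sum_jy_j\chi_{D_j}$, with $0<\theta<1$ and disjoint balls $D_j$. This is the piecewise constant model of [10] with weights that do not decay, so both sparsity assumptions of that paper fail. By scaling, we may take $B=C\sum_j|D_j|^{1-\gamma/d}$. For Stokes flow, Theorem 3.8 therefore gives an algebraic rate in $H_0^1\times L^2$ as soon as $\sum_j|D_j|^\vartheta<\infty$ for some $\vartheta<1$. The same sum with $\vartheta=1$ is always finite.

### 3.4. Sharpness

**Theorem 3.10.** *Consider Stokes flow with $g=0$ and $|\kappa-1|\le\theta<1$. In (i) and (ii), let $\mu$ be uniform and let $\theta>0$ be given.*

*(i) For all $N\ge n\ge1$ there is a problem with $\|z(0)\|=1$, $\delta_n=0$ and $\sigma_N\ge\frac{\theta}{21}(n/N)^{1/2}$.*

*(ii) For every $\alpha>0$ there is a problem with $\delta_n=O(n^{-\alpha})$ and $\sigma_N\ge cN^{-\beta}/\log(N+1)$ for all $N$, where $1/\beta=1/\alpha+2$.*

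*(iii) If $\partial D$ is smooth, then for every $r\in(0,1/2)$ there are $\theta_r,C_r>0$ with the following property. Whenever $\theta\le\theta_r$, (3.6) holds with this $r$ and with $C_r\|f\|_{\mathcal V'}$ in place of $4Z$.*

*Proof.* Take disjoint balls $D_i\subset D$ and divergence-free fields $\phi_i\in C_c^\infty(D_i)^d$ with $\|\nabla\phi_i\|=1$. Assign $J_i$ parameters $y_{i,l}$ to $D_i$, and let $\xi_i$ be their average. For a nonnegative sequence $(a_i)\in\ell^2$, put
$$\kappa=1+\theta\sum_i\xi_i\chi_{D_i},\qquad u_0=\sum_ia_i\phi_i,\qquad f(v)=\int_D2e(u_0):e(v).$$
The solution is $u=\sum_ia_i(1+\theta\xi_i)^{-1}\phi_i$, $p=0$. For a uniform variable $y$ we have $\mathbb E[y\,h(y)]=\mathbb E[\frac12(1-y^2)h'(y)]$. The coefficient of $\sqrt3\,y_{i,l}$ therefore has norm at least
$$\frac{\sqrt3}{3}\cdot\frac{\theta a_i}{4J_i}\ge\frac{\theta a_i}{7J_i}.\tag{3.7}$$

(i) Take $a_i=n^{-1/2}$ and $J_i=\lceil2N/n\rceil\le3N/n$ for $i\le n$, and $a_i=0$ otherwise. Then $\delta_n=0$. Any set of $N$ indices omits at least $N$ of the coefficients in (3.7), which gives the bound.

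(ii) For $2^k\le i<2^{k+1}$ take $a_i=2^{-k/2}/(k+1)$ and $J_i=\lceil4^{\alpha k}\rceil$. The span of $u_0$ and the $\phi_i$ with $i<2^k$ gives
$$\delta_{2^k}^2\le C\sum_{i\ge2^k}a_i^2/J_i\le C4^{-\alpha k}.$$
If $N\le2^{(1+2\alpha)k-1}$, at least half of the coefficients (3.7) in the $k$-th block are omitted. Hence $\sigma_N\ge c\,2^{-\alpha k}/(k+1)$. Choose the least such $k$.

(iii) Let $T:G\mapsto(\nabla u,p)$ be the Stokes solution operator for $\kappa=1$ and $f=-\operatorname{div}G$. It is bounded on every weighted $L^2$ space with a Muckenhoupt $A_2$ weight, with a norm controlled by the $A_2$ constant [9]. By extrapolation [15] it is bounded on $L^2(D;\ell^s)$ for all $1<s<\infty$. It is thus bounded on $X_r$, say with norm $A_r$.

Write $f=-\operatorname{div}G_0$ with $\|G_0\|=\|f\|_{\mathcal V'}$, so that
$$z=T\big(G_0-2(\kappa-1)e(u)\big).$$
As in Lemma 3.1, multiplication by $\kappa-1$ has norm at most $2\theta$ on $X_r$. For $\theta\le1/(8A_r)$ the Neumann series gives $\|z\|_r\le2A_r\|f\|_{\mathcal V'}$. A bound for $\|z\|_r$ is all that the proof of Theorem 3.6 uses. ∎

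The linear dependence on $n$ in Corollary 3.7(i) is thus optimal. For Stokes flow in smooth domains, the relation in Corollary 3.7(ii) is sharp in the limit of small viscosity variation.

**Remark 3.11.** The mean-square norm cannot be replaced by the uniform norm in Theorem 3.6. In example (i) with $n=1$, the solution set lies on a line and there are $2N$ parameters. A downward closed set of $N$ indices involves fewer than $N$ of them. Set those to $0$, and set the others all to $1$ or all to $-1$. The two resulting solutions differ by at least $\theta$, so the uniform error is at least $\theta/2$.

**Remark 3.12.** Stability and holomorphy alone do not imply Corollary 3.7(iii), as the forrelation polynomial [1] shows. Let $J=4^k$, let $\mathsf H$ be the orthogonal $J\times J$ Walsh–Hadamard matrix, and consider
$$z^{(0)}=J^{-1/2}(1,\dots,1),\qquad z^{(i)}=\tfrac12\mathsf H\operatorname{diag}(y_{i,1},\dots,y_{i,J})\,z^{(i-1)},\quad1\le i\le k.$$
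This is an affine system whose operator differs from the identity by at most $1/2$ on the complex unit polydisc. The output $(\mathsf Hz^{(0)})\cdot z^{(k)}$ consists of $J^k$ multilinear monomials with coefficients $\pm2^{-k}J^{-(k+1)/2}$. For symmetric $\pm1$ parameters, its best $N$-term error at $N=4^{k^2}/2$ equals $4^{-k}/\sqrt2$. No bound $CN^{-r}$ can hold for all $k$.

## 4. Conclusions

For uniformly stable affine saddle point problems with independent bounded parameters, posed in spaces that satisfy Assumption 1, we proved that sparse polynomials match optimal reduced spaces in mean square. The number of terms exceeds the reduced dimension by a factor that is polynomial in the inverse accuracy and independent of the number of parameters. Both solution components are approximated in their natural norms on one nested sequence of downward closed sets. The same holds on uniformly nonsingular Navier–Stokes branches. In this setting, algebraic decay of the POD error is necessary and sufficient for an algebraic polynomial rate.

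The result has limits. The exponent $r$ from our proof may be small, and we have not found its optimal value for a fixed coefficient contrast. When the $\kappa_j$ decay quickly, the asymptotic rates of [4, 10, 13] are better. The sets $\Lambda_N$ depend on the solution, and we have not analyzed the cost of finding them. Lognormal coefficients violate Assumption 2 and are not covered.
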